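# Limits of universal₂ privacy amplification in the presence of a measuring quantum attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key extraction from a finite classical–quantum source when the attacker learns the hash function and must then measure her state. We ask how far this restriction improves Hayashi's evaluations of universal₂ hashing. For surjective linear hashing of a uniform string sent through a Pauli channel, it improves the $L_1$ distance by at most a factor $e$. For the equivocation, we construct i.i.d. sources and exactly universal₂ ensembles that leak half of the key, less four bits per letter, at rates where a measurement fixed in advance learns almost nothing. For a uniformly random function, we determine the measured $L_1$ distance up to a factor of order $\sqrt{\log 2d_E}$, where $d_E$ is the attacker's dimension, and we find its exact i.i.d. exponent at every rate. This exponent is the minimum of two single-letter expressions. One of them describes the gain from postponing the measurement, and it interpolates between the Petz and sandwiched conditional entropies of order 2.

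## 1 Introduction

Hayashi [1] showed that every universal₂ ensemble leaks exponentially little information to a quantum attacker when the key rate is below $H(A|E)$. Above this rate, he showed that the equivocation rate is $H(A|E)$. Against an unrestricted attacker, little room for improvement remains. The sandwiched version of his exponent is optimal above a critical rate [2]. Under the trace distance, Dupuis' exponent [3] is exact for a uniformly random function at all rates [4, 5].

Room appears when Eve has to measure her state. If she measures before the hash function is announced, the problem is classical. It is then governed by the measured equivocation $H_{\rm m}(A|E)$, which can be much larger than $H(A|E)$. In this paper, she measures *after* the announcement. This is the accessible-information criterion. It is not composable [6], and we claim no composable security above $H(A|E)$.

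The closest earlier work is Winter's [7]. He exceeded $H(A|E)$ under this criterion by keeping the seed of an extractor secret. For a public seed, postponing the measurement is known to help only to a limited extent for one-bit keys [8], and to break certain extractors with longer output [9]. The measured entropies of [10] allow the measurement to depend on $A$, so they address a different question.

First, we evaluate a uniformly random function. Its leakage is the sum of two terms, up to a factor of order $\sqrt{\log 2d_E}$. One is the leakage to the best measurement fixed in advance. The other is a row–column norm of the source with weights set by the key size. This gives the exact exponent at all rates. The second term can dominate at low rates, so postponing the measurement can lower the exponent even for a random function. The exponent stays positive up to $H_{\rm m}(A|E)$.

Next, we show that the universal₂ condition does not guarantee this improvement. For Pauli sources and the modified Toeplitz ensemble used in [1], the threshold against a measuring attacker is exactly $H(A|E)$.

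Finally, we show that universal₂ hashing can fail at the level of the equivocation rate as well. We give sources with $H(A|E)$ below one bit and $H_{\rm m}(A|E)$ arbitrarily large. For these sources, a universal₂ ensemble of rate $R$ leaves an equivocation rate of at most $R/2+4\log 2$. The construction uses a lemma that turns suitable approximately universal₂ linear ensembles into exactly universal₂ ones.

Section 2 introduces the information quantities. Section 3 formulates the problem and gives the exponent. Section 4 compares it with linear hashing, and Section 5 treats the equivocation rate. Theorems 1, 2 and 4 are proved in the appendices.

## 2 Information quantities

All systems are finite-dimensional and logarithms are natural. Write
$$\rho=\sum_{a\in\mathcal A}|a\rangle\langle a|\otimes w_a,\qquad w_a=P(a)\rho_a .$$
We restrict $\mathcal H_E$ to the support of $\rho^E=\sum_a w_a$ and denote its dimension by $d_E$. A POVM $\Lambda=\{\Lambda_y\}$ on $E$ gives the joint distribution $p_y(a)=\operatorname{Tr}\Lambda_yw_a$ of $A$ and an outcome $Y$. For $0\le t\le 1/2$, define
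$$H_{\rm m}(A|E):=\inf_\Lambda H(A|Y),\qquad \phi(t|\Lambda):=\log\sum_y\|p_y\|_{1/(1-t)},\qquad \phi_{\rm m}(t|\rho):=\sup_\Lambda\phi(t|\Lambda).$$
The Holevo bound gives $H_{\rm m}(A|E)\ge H(A|E)$, with equality only for commuting states [11].

**Lemma 1.** *We have $\phi_{\rm m}(t|\rho^{\otimes n})=n\phi_{\rm m}(t|\rho)$. Moreover, $-\phi_{\rm m}(t|\rho)/t$ is at most $H_{\rm m}(A|E)$ and tends to it as $t\downarrow0$.*

The proof follows the conditioning argument for entanglement-breaking channels [12, 7].

*Proof.* Put $\alpha=1/(1-t)$ and $N(X)=\|(\operatorname{Tr}Xw_a)_a\|_\alpha$ for $X\ge0$. Let $\hat N(X)$ be the supremum of $\sum_yN(X_y)$ over decompositions of $X$ into positive operators. It is finite, concave and positively homogeneous. A supporting functional at $I$ gives $L\ge0$ with $N(X)\le\operatorname{Tr}LX$ and $\operatorname{Tr}L=e^{\phi_{\rm m}(t|\rho)}$. For a product of two sources,
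$$N_{12}(X)^\alpha=\sum_{a_1}N_2\big(\operatorname{Tr}_1(w_{a_1}\otimes I)X\big)^\alpha\le\sum_{a_1}\big(\operatorname{Tr}(w_{a_1}\otimes L_2)X\big)^\alpha\le\big(\operatorname{Tr}(L_1\otimes L_2)X\big)^\alpha .$$
Summing $N_{12}$ over a POVM proves subadditivity. Product POVMs give the reverse inequality.

For probability vectors $\pi$, we have $\|\pi\|_{1/(1-t)}\ge e^{-tH(\pi)}$, and $\|\pi\|_{1/(1-t)}=1-tH(\pi)+o(t)$ uniformly in $\pi$. Averaging over $y$ gives the second claim. ∎

The gain from postponing the measurement will be described by
$$\Gamma_M(\rho):=\max\Big\{\operatorname{Re}\sum_a\operatorname{Tr}x_a^\dagger w_a\ \Big|\ \sum_ax_a^\dagger x_a\le I,\ \ \sum_ax_ax_a^\dagger\le MI\Big\}$$
and, for $0\le\theta\le1$, by
$$H_2^{[\theta]}(A|E):=-\log\inf_{\sigma,\tau}\sum_a\operatorname{Tr}w_a\sigma^{-\theta}w_a\tau^{\theta-1}.$$
The infimum runs over invertible states. These quantities come from the row and column norms of operator space theory and their interpolation norms [13]. Clearly $H_2^{[\theta]}=H_2^{[1-\theta]}$.

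At $\theta=0$ we get the optimized Petz entropy $-2\log\operatorname{Tr}(\sum_aw_a^2)^{1/2}$, which is $-2\phi(1/2|A|E|\rho)$ in the notation of [1]. The trace above is jointly convex in $(\sigma,\tau)$ [14]. Hence $\theta=1/2$ gives the optimized sandwiched entropy of order 2.

**Lemma 2.** *(i) There are a maximizer $(x_a)$ and operators $\sigma,\tau\ge0$ such that*
$$w_a=\tfrac1M\sigma x_a+x_a\tau,\qquad \operatorname{Tr}(\sigma+\tau)=\sum_a\operatorname{Tr}x_a^\dagger w_a=\Gamma_M(\rho).\tag{1}$$
*(ii) $\Gamma_M(\rho^{\otimes n})^2\le M^\theta e^{-nH_2^{[\theta]}(A|E)}$.*

*(iii) $e^{-H_2^{[0]}(A|E)}$ is at most Eve's optimal probability of guessing $A$.*

*Proof.* The program defining $\Gamma_M$ is convex and strictly feasible. Its Lagrangian conditions and complementary slackness give (i).

For feasible $(x_a)$ and states $\sigma,\tau$, Hölder's inequality in the eigenbases of $\sigma$ and $\tau$ gives
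$$\sum_a\|\sigma^{\theta/2}x_a\tau^{(1-\theta)/2}\|_2^2\le\Big(\sum_a\operatorname{Tr}\sigma x_ax_a^\dagger\Big)^\theta\Big(\sum_a\operatorname{Tr}\tau x_a^\dagger x_a\Big)^{1-\theta}\le M^\theta .$$
The Cauchy–Schwarz inequality, with product states, gives (ii).

For (iii), put $S=(\sum_aw_a^2)^{1/2}$ and $x_a=w_aS^{-1}$. Then $\{x_a^\dagger x_a\}$ is a POVM, and the Cauchy–Schwarz inequality gives $(\operatorname{Tr}S)^2=(\sum_a\operatorname{Tr}x_a^\dagger w_a)^2\le\sum_a\operatorname{Tr}w_ax_a^\dagger x_a$. ∎

## 3 Formulation and exponential decreasing rate

For $f:\mathcal A\to\{1,\dots,M\}$, put $\Delta_k=\sum_{a:f(a)=k}w_a-\rho^E/M$. The usual criterion is $d_1'(f)=\sum_k\|\Delta_k\|_1$. Its measured version is
$$d(f,\Lambda):=\sum_{y,k}|\operatorname{Tr}\Lambda_y\Delta_k|,\qquad d_{\rm m}(f):=\sup_\Lambda d(f,\Lambda).$$
The measured version of the modified mutual information of [1] is $I'_{\rm m}(f):=\log M-H_{\rm m}(f(A)|E)$. The Pinsker and Fannes inequalities give
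$$\tfrac12d_{\rm m}(f)^2\le I'_{\rm m}(f)\le\tfrac12d_{\rm m}(f)\log\frac{2eM}{d_{\rm m}(f)}.\tag{2}$$
The same relation holds for each fixed POVM.

An ensemble $\{f_{\mathbf X}\}$ is *universal₂* if any two distinct inputs collide with probability at most $1/M$. In $\mathrm E_{\mathbf X}\,d_{\rm m}(f_{\mathbf X})$, the POVM may depend on the seed $\mathbf X$. For a POVM fixed in advance, the classical bound of [15] (Lemma 3 below) and Lemma 1 give, for every universal₂ ensemble on $\rho^{\otimes n}$,
$$\sup_\Lambda\mathrm E_{\mathbf X}\,d(f_{\mathbf X},\Lambda)\le3M^te^{n\phi_{\rm m}(t|\rho)}.\tag{3}$$
The right-hand side decays exponentially, for suitable $t$, at every key rate below $H_{\rm m}(A|E)$.

Let $F$ be a uniformly random function, and put $d_{\rm pre}:=\sup_\Lambda\mathrm E\,d(F,\Lambda)$.

**Theorem 1.** *For every $\rho$ and every $M\ge2$,*
$$\max\Big\{d_{\rm pre},\ \frac{\Gamma_M(\rho)}6\Big\}\ \le\ \mathrm E\,d_{\rm m}(F)\ \le\ 24\,d_{\rm pre}+6\big(4+\sqrt{2\log2d_E}\,\big)\Gamma_M(\rho).$$

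For the i.i.d. case, define
$$e_{\rm pre}(R):=\max_{0\le t\le1/2}\big(-\phi_{\rm m}(t|\rho)-tR\big),\qquad e_{\rm post}(R):=\frac12\sup_{0\le\theta\le1/2}\big(H_2^{[\theta]}(A|E)-\theta R\big).$$

**Theorem 2.** *Let $R\ge0$, $M_n\ge2$ and $\frac1n\log M_n\to R$. Let $F_n:\mathcal A^n\to\{1,\dots,M_n\}$ be uniformly random. For the source $\rho^{\otimes n}$,*
$$\lim_{n\to\infty}\frac{-1}n\log\mathrm E\,d_{\rm m}(F_n)=\min\{e_{\rm pre}(R),\,e_{\rm post}(R)\},$$
*whereas the exponent of $d_{\rm pre}$ is $e_{\rm pre}(R)$.*

By Lemma 1, $e_{\rm pre}(R)>0$ exactly when $R<H_{\rm m}(A|E)$. If $H_{\rm m}(A|E)>0$, Lemma 2(iii) gives $e_{\rm post}(R)\ge\frac12H_2^{[0]}(A|E)>0$ for all $R$. Hence, by (2), $\mathrm E\,I'_{\rm m}(F_n)$ decays exponentially for every $R<H_{\rm m}(A|E)$. We use this as the benchmark in Sections 4 and 5.

Both branches of the minimum occur. Let $A$ be a uniform bit, and let Eve hold $\sqrt{1-p}\,|0\rangle+(-1)^a\sqrt p\,|1\rangle$ with $0<p<1/2$. By joint convexity and symmetry, diagonal $\sigma$ and $\tau$ are optimal. Therefore
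$$H_2^{[\theta]}=\log2-E_0(\theta)-E_0(1-\theta),\qquad E_0(\theta):=(1+\theta)\log\big(p^{\frac1{1+\theta}}+(1-p)^{\frac1{1+\theta}}\big).$$
Since $E_0$ is convex, $e_{\rm post}(0)=\frac12\log2-E_0(\frac12)$.

A posterior $(\pi,1-\pi)$ has 2-norm $\sqrt{1-z^2/2}$, where $z=2\sqrt{\pi(1-\pi)}$. This function of $z$ is concave and decreasing. The mean of $z$ is at least the overlap $1-2p$, and the Hadamard basis makes $z$ constantly equal to it. Thus $e_{\rm pre}(0)=-\frac12\log\big(1-\frac12(1-2p)^2\big)$.

For $p=0.11$, we get $e_{\rm post}(0)\approx0.131$ and $e_{\rm pre}(0)\approx0.181$. Postponing the measurement therefore lowers the exponent on an interval of low rates. It does not change the exponent near $H_{\rm m}(A|E)$.

## 4 Comparison with linear hash functions

We call $\rho$ a *Pauli source* if $A$ is uniform on $\mathbb F_2^b$ and
$$\rho_a=\sum_xP(x)|x\rangle\langle x|\otimes|\varphi_{a,x}\rangle\langle\varphi_{a,x}|,\qquad|\varphi_{a,x}\rangle=\sum_{z\in\mathbb F_2^b}\sqrt{P(z|x)}\,(-1)^{a\cdot z}|z\rangle .$$
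This is the state of the environment of a Pauli channel with bit error $x$ and phase error $z$. The class is closed under tensor products.

**Theorem 3.** *For every Pauli source and every surjective $\mathbb F_2$-linear map $f$,*
$$e^{-1}d_1'(f)\le d_{\rm m}(f)\le d_1'(f).$$

The proof combines the usual phase-error decomposition with the isotropic measurement, which was applied to pure-state ensembles in [16].

*Proof.* The upper bound is monotonicity of the trace norm. For the lower bound, note that the key is uniform. Averaging $\rho_a$ over a coset of $C=\ker f$ removes all entries $(z,z')$ with $z+z'\notin C^\perp$. Thus Eve's state given the key is block diagonal, with blocks labelled by $x$ and a coset of $C^\perp$. Each block has rank at most one, and its trace does not depend on the key. Every block $X$ of $\Delta_k$ is therefore traceless and has at most one positive eigenvalue, which we call $\lambda$.

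Eve measures the block label and then applies the POVM $\{|g\rangle\langle g|\}$, where $g$ follows the standard complex Gaussian distribution. Let $-\mu_i$ be the other eigenvalues of $X$, so that $\sum_i\mu_i=\lambda$. With independent unit exponential variables $\xi_i$, Jensen's inequality gives
$$\mathrm E|\langle g|X|g\rangle|=\mathrm E\Big|\lambda\xi_0-\sum_{i\geq1}\mu_i\xi_i\Big|\ge\lambda\,\mathrm E|\xi_0-1|=\frac{2\lambda}e=\frac{\|X\|_1}e .$$
Now sum over blocks and keys. Merging the outcomes that have the same sign pattern in $k$ gives a finite POVM with the same value. ∎

At rates above $H(A|E)$, the strong converse gives $d_1'(f_n)\to2$ for every sequence of functions [17]. Hence $\liminf d_{\rm m}(f_n)\ge2/e$ for surjective linear maps on a Pauli source. By (2), $I'_{\rm m}(f_n)$ does not vanish either.

The modified Toeplitz matrices $(\mathbf X,I)$ of [1] are surjective. For this ensemble and these sources, forcing Eve to measure changes neither the threshold $H(A|E)$ nor the $L_1$ exponent. In contrast, a random function has the strictly larger threshold $H_{\rm m}(A|E)$ whenever the states $\rho_a$ do not commute.

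## 5 Equivocation rate

Theorem 3 only exhibits a leak of constant size. One might still expect every universal₂ ensemble to attain the measured equivocation rate $R$ when $R<H_{\rm m}(A|E)$. We show that this is false.

Let $q=2^\nu$ and $Q=q^2$. Let $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ be the trace, and put $T(z)=z+z^q$ for $z\in\mathbb F_Q$. Define
$$B(z)=\operatorname{tr}(z^{q+1}),\qquad S=\{z\in\mathbb F_Q\mid B(z)=1\}.$$
Let $A$ be uniform on $\mathbb F_Q$, and let Eve hold
$$|\varphi_a\rangle=|S|^{-1/2}\sum_{z\in S}(-1)^{\operatorname{tr}T(az)}|z\rangle.\tag{4}$$

**Theorem 4.** *The source (4) satisfies $H(A|E)<\log2$ and $H_{\rm m}(A|E)\ge\nu\log2$. Let $0<R<2\nu\log2$ and $M_n=Q^{\lceil nR/\log Q\rceil}$. For all large $n$, there is an ensemble of $\mathbb F_2$-linear maps on $\mathbb F_Q^n$ with $M_n$ output values in which every two distinct inputs collide with probability exactly $1/M_n$, and*
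$$\limsup_{n\to\infty}\frac1n\,\mathrm E_{\mathbf X}H_{\rm m}(f_{\mathbf X}(A^n)|E^n)\le\frac R2+4\log2 .$$
*Eve attains this bound by measuring each letter separately, in a way that depends on the seed.*

Take $\nu$ large and $8\log2<R<\nu\log2$. By (3), every measurement fixed in advance learns an exponentially small amount about the key of Theorem 4. By Theorem 2, a random function leaks an exponentially small amount even when Eve waits. Yet with the ensemble of Theorem 4, waiting gives her at least $n(R/2-4\log2)-o(n)$ nats.

## 6 Conclusion

For the class of universal₂ ensembles, the threshold of [1] cannot be raised by forcing Eve to measure. The measured equivocation cannot replace $H(A|E)$ in the equivocation guarantee for this class either. A uniformly random function does improve on the threshold, and we have determined its measured $L_1$ exponent at all rates.

Theorem 2 concerns the random ensemble, not the best single function. Theorem 4 does not determine the worst measured equivocation rate among universal₂ ensembles. For the source (4), that rate lies between $\min\{R,H(A|E)\}$, by [1], and $R/2+4\log2$.

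## Appendix A. Proof of Theorem 1

We need two lemmas. For a nonnegative vector $p$ on $\mathcal A$, put
$$\mu(p):=\mathrm E\sum_k\Big|\sum_{a:F(a)=k}p(a)-\frac{\|p\|_1}M\Big|,\qquad J(p):=\max\{\langle\delta,p\rangle\mid\|\delta\|_\infty\le1,\ \|\delta\|_2^2\le M\}.$$
Then $d_{\rm pre}=\sup_\Lambda\sum_y\mu(p_y)$.

**Lemma 3.** *For $0\le t\le1/2$, we have $J(p)/3\le\mu(p)\le3M^t\|p\|_{1/(1-t)}$. The upper bound, due to [15], holds for every universal₂ ensemble.*

*Proof.* Put $\alpha=1/(1-t)$, and split $p$ at the level $\|p\|_\alpha M^{-1/\alpha}$. The large entries contribute at most twice their sum, which is at most $2M^t\|p\|_\alpha$. By the Cauchy–Schwarz inequality and the collision condition, the small entries contribute at most $\sqrt M$ times their 2-norm. This is at most $M^t\|p\|_\alpha$.

For the lower bound, take a maximizer $\delta\ge0$ and put $\eta_a=1[F(a)=1]-1[F(a)=2]$. Then $\mathrm E|\sum_a\eta_ap(a)|\le2\mu(p)/M$. By independence,
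$$\mathrm E\,\eta_a\sin\Big(\frac12\sum_{a'}\delta_{a'}\eta_{a'}\Big)=\frac2M\sin\frac{\delta_a}2\prod_{a'\ne a}\Big(1-\frac2M\Big(1-\cos\frac{\delta_{a'}}2\Big)\Big)\ge\frac2M\cdot\frac{4\delta_a}9\cdot\frac34 .$$
Multiply by $p(a)$ and sum over $a$. ∎

**Lemma 4.** *Every $f$ satisfies $d_{\rm m}(f)\ge\operatorname{Tr}(\sum_k\Delta_k^2)^{1/2}$.*

*Proof.* Put $S=(\sum_k\Delta_k^2)^{1/2}$ and $X_k=S^{-1}\Delta_k$, with the inverse taken on the support. Then $\sum_kX_kX_k^\dagger\le I$. For $\epsilon\in\{\pm1\}^M$, define
$$\Lambda_\epsilon=2^{-M-1}\Big(I+\sum_k\epsilon_kX_k\Big)\Big(I+\sum_k\epsilon_kX_k\Big)^\dagger .$$
These operators sum to at most $I$, and $\sum_\epsilon\epsilon_k\Lambda_\epsilon=(X_k+X_k^\dagger)/2$. After completing them to a POVM, we get $d(f,\Lambda)\ge\sum_{\epsilon,k}\epsilon_k\operatorname{Tr}\Lambda_\epsilon\Delta_k=\operatorname{Tr}S$. ∎

Below, $\Gamma=\Gamma_M(\rho)$, and $x_a,\sigma,\tau$ are as in (1). Put $u_a=e_{F(a)}-\mathbf 1/M\in\mathbb R^M$, where $e_k$ are the unit vectors and $\mathbf 1=\sum_ke_k$.

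**Lower bound.** The bound $d_{\rm pre}\le\mathrm E\,d_{\rm m}(F)$ is immediate. For the other one, we use the fourth-moment method of the noncommutative Khintchine inequality [18, 19], also used in [4].

Put $W=\sum_au_a\otimes w_a$, $Z_a=u_a\otimes x_a$, $Z=\sum_aZ_a$ and $\hat\sigma=I_M\otimes\sigma/M$. Lemma 4 says that $d_{\rm m}(F)\ge\|W\|_1$, and (1) gives $W=\hat\sigma Z+Z\tau$. Define
$$m_j=\mathrm E\big[\operatorname{Tr}\hat\sigma|Z^\dagger|^j+\operatorname{Tr}\tau|Z|^j\big].$$
Pairing $W$ with the partial isometry in the polar decomposition of $Z$ gives $\mathrm E\|W\|_1\ge m_1$. Also, $m_2=\mathrm E\operatorname{Tr}Z^\dagger W=(1-1/M)\Gamma\ge\Gamma/2$.

The $Z_a$ are independent and centered. They satisfy $\|Z_a\|\le1$, $\sum_a\mathrm EZ_a^\dagger Z_a\le I$ and $\sum_a\mathrm EZ_aZ_a^\dagger\le I$. Terms in which some index occurs only once have mean zero. Using $(G+G^\dagger)^2\le2GG^\dagger+2G^\dagger G$, we obtain
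$$\mathrm E(Z^\dagger Z)^2\le\mathrm E\Big(\sum_aZ_a^\dagger Z_a\Big)^2+2\sum_{a\ne a'}\mathrm EZ_a^\dagger Z_{a'}Z_{a'}^\dagger Z_a\le2I+2I .$$
The same bound holds for $ZZ^\dagger$, so $m_4\le4\Gamma$. The $m_j$ are moments of a positive measure, so $m_2^3\le m_1^2m_4$. Hence $m_1\ge\Gamma/(4\sqrt2)\ge\Gamma/6$.

**Upper bound.** We use two published inequalities for a uniform sign vector $r$.

- If $B_a$ are Hermitian $d_E\times d_E$ matrices with $\sum_aB_a^2\le I$, then $\Pr[\lambda_{\max}(\sum_ar_aB_a)\ge\ell]\le d_Ee^{-\ell^2/2}$ [20].
- For a nonempty set $\mathcal G$ of sign vectors, $\mathrm E\exp\big(\operatorname{dist}(r,\operatorname{conv}\mathcal G)^2/8\big)\le1/\Pr[r\in\mathcal G]$, with the Euclidean distance [21].

The use of the second inequality to separate a bounded remainder follows [22].

*Step 1: splitting the source.* Put $\omega=\sigma+\tau$. It is invertible, because by (1) any vector $\varphi\in\ker\omega$ has $\langle\varphi|\rho^E|\varphi\rangle=0$. Work in an eigenbasis of $\omega$, with eigenvalues $\omega_i$.

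In the Hilbert–Schmidt inner product, the positive map $\mathcal J(x)=\sigma x/M+x\tau$ is dominated by $\mathcal J_\omega(x)=\omega x/M+x\omega$. For $w=\mathcal Jx$ and any $z$, we therefore have $|\langle z,w\rangle|^2\le\langle z,\mathcal J_\omega z\rangle\langle x,\mathcal Jx\rangle$. Taking $z=\mathcal J_\omega^{-1}w$ gives
$$\sum_{a,i,j}\frac{|(w_a)_{ij}|^2}{\omega_i/M+\omega_j}\le\Gamma.\tag{5}$$
Let $c_a$ consist of the entries of $w_a$ with $\omega_i>M\omega_j$, and put $b_a=w_a-c_a-c_a^\dagger$. Define
$$Y=\omega+\sum_ab_a\omega^{-1}b_a+M\sum_ac_a^\dagger\omega^{-1}c_a .$$
On the entries of $b_a$, we have $1/\omega_j\le2/(\omega_i/M+\omega_j)$. On the entries of $c_a$, we have $M/\omega_i\le2/(\omega_i/M+\omega_j)$. Thus (5) gives $\operatorname{Tr}Y\le3\Gamma$.

Since $\sum_ab_aY^{-1}b_a\le Y$, the first published inequality applies to $B_a=Y^{-1/2}b_aY^{-1/2}$. With $\ell=\sqrt{2\log2d_E}$, the set $\mathcal G=\{r\mid\sum_ar_ab_a\le\ell Y\}$ has probability at least $1/2$.

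*Step 2: symmetrization.* The quantity $d_{\rm m}(F)$ is a seminorm of the independent centered vectors $(u_a)$. Symmetrization gives $\mathrm E\,d_{\rm m}(F)\le2\,\mathrm E\,\Xi$, where
$$\Xi=\sup_\Lambda\sum_y\max_{\epsilon\in\{\pm1\}^M}\operatorname{Tr}\Lambda_y\sum_ar_a^\epsilon w_a,\qquad r_a^\epsilon=r_a\epsilon_{F(a)} .$$
Each $r^\epsilon$ is a uniform sign vector. Put $U=M^{-1/2}\max_\epsilon\operatorname{dist}(r^\epsilon,\operatorname{conv}\mathcal G)$. The second published inequality gives $\mathrm Ee^{MU^2/8}\le2^{M+1}$, so $\mathrm EU^2\le9$.

*Step 3: a bound for all $\epsilon$ at once.* Write $r^\epsilon=g+\delta$ with $g\in\operatorname{conv}\mathcal G$, $\|\delta\|_\infty\le2$ and $\|\delta\|_2\le U\sqrt M$. Then
$$\sum_ar_a^\epsilon w_a=\sum_a\delta_aw_a+\sum_ag_ab_a-\sum_a\delta_a(c_a+c_a^\dagger)+\sum_k\epsilon_k(C_k+C_k^\dagger),$$
where $C_k=\sum_{a:F(a)=k}r_ac_a$. The second term is at most $\ell Y$. For the last two terms, use
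$$\pm(C+C^\dagger)\le s\omega+s^{-1}C^\dagger\omega^{-1}C\qquad(s>0).$$
With $s=U$ and the Cauchy–Schwarz inequality, the third term is at most $UY$. With $s=1/M$, the fourth is at most $Y'=\omega+M\sum_kC_k^\dagger\omega^{-1}C_k$, and $\mathrm EY'\le Y$. These three bounds do not depend on $\epsilon$.

For the first term, $\operatorname{Tr}\Lambda_y\sum_a\delta_aw_a\le\max\{2,U\}J(p_y)$. By Lemma 3, $\sum_yJ(p_y)\le3d_{\rm pre}$ for *every* POVM, including one chosen after $F$ and $r$. Therefore
$$\Xi\le3\max\{2,U\}\,d_{\rm pre}+(\ell+U)\operatorname{Tr}Y+\operatorname{Tr}Y'.$$
Since $\mathrm E\max\{2,U\}\le\sqrt{13}<4$, we get $\mathrm E\,\Xi\le12d_{\rm pre}+3(\ell+4)\Gamma$. ∎

## Appendix B. Proof of Theorem 2

By Theorem 1, it suffices to compute the exponents of $d_{\rm pre}$ and $\Gamma_{M_n}(\rho^{\otimes n})$.

**The exponent of $d_{\rm pre}$.** By (3), it is at least $e_{\rm pre}(R)$. Conversely, apply a fixed POVM $\Lambda$ to each letter, giving a joint distribution $P_{AY}$. Fix a joint type $V$. For $y^n$ of type $V_Y$, let $\mathcal T$ be the set of $a^n$ having joint type $V$ with $y^n$. Use $\delta=\min\{1,\sqrt{M_n/|\mathcal T|}\}\,1_{\mathcal T}$ in $J(p_{y^n})$. Lemma 3 and the standard type estimates bound the exponent from above by
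$$\min_V\max_{0\le t\le1/2}\big[D(V\|P_{AY})+t(H_V(A|Y)-R)\big]=\max_{0\le t\le1/2}\big[-\phi(t|\Lambda)-tR\big].$$
For the equality, the bracket on the left is convex in $V$ and affine in $t$, and $\min_V[D(V\|P_{AY})+tH_V(A|Y)]=-\phi(t|\Lambda)$.

The function $e^{\phi(t|\Lambda)+tR}$ is continuous and convex in $t$. It is affine under a random choice between POVMs when the choice is recorded in the outcome. Fan's minimax theorem [23] therefore exchanges $\sup_\Lambda$ and $\min_t$, which yields $e_{\rm pre}(R)$.

**The exponent of $\Gamma$.** By Lemma 2(ii), it is at least $e_{\rm post}(R)$. For the converse, fix $0<\eta<1/2$ and minimize $e^{\theta R}Z$, where
$$Z=\sum_a\operatorname{Tr}w_a\sigma^{-\theta}w_a\tau^{\theta-1},$$
over $\theta\in[\eta,1-\eta]$ and invertible states $\sigma,\tau$. Since $\sum_aw_a^2>0$, the objective diverges when $\sigma$ or $\tau$ becomes singular. So a minimizer exists. By the symmetry $\theta\leftrightarrow1-\theta$, it satisfies $\log Z+\theta R\ge-2e_{\rm post}(R)$.

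For $K>0$, the state minimizing $\operatorname{Tr}K\sigma^{-\theta}$ is unique and proportional to $K^{1/(1+\theta)}$. Indeed, for this state $\beta$, Jensen's inequality gives $\operatorname{Tr}\beta^{1+\theta}\sigma^{-\theta}\ge e^{\theta D(\beta\|\sigma)}$. Apply this fact to $\sigma$ and to $\tau$. It shows that the operators $y_a=Z^{-1/2}\sigma^{-\theta/2}w_a\tau^{(\theta-1)/2}$ satisfy
$$\sum_ay_ay_a^\dagger=\sigma,\qquad\sum_ay_a^\dagger y_a=\tau .$$
In the two eigenbases, $\pi(i,j)=\sum_a|(y_a)_{ij}|^2$ is thus a distribution with marginals $(\sigma_i)$ and $(\tau_j)$. The derivative of $\log Z+\theta R$ in $\theta$ is
$$\gamma=R+H(\sigma)-H(\tau).$$
By minimality, $\gamma>0$ forces $\theta=\eta$, and $\gamma<0$ forces $\theta=1-\eta$.

Let $\Pi_\sigma$ project onto the eigenvalues of $\sigma^{\otimes n}$ in the range $e^{-nH(\sigma)\pm n^{2/3}}$, and define $\Pi_\tau$ likewise. The operators
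$$x_{a^n}=c_n\Pi_\sigma(y_{a_1}\otimes\cdots\otimes y_{a_n})\Pi_\tau,\qquad c_n^2=e^{-n^{2/3}}\min\{e^{nH(\tau)},M_ne^{nH(\sigma)}\},$$
are feasible for $\Gamma_{M_n}(\rho^{\otimes n})$. Under $\pi^{\otimes n}$, both indices are typical with probability tending to one. Hence
$$\Gamma_{M_n}(\rho^{\otimes n})\ge c_nZ^{n/2}e^{-\frac n2[\theta H(\sigma)+(1-\theta)H(\tau)]-o(n)} .$$
Consequently,
$$\liminf_{n\to\infty}\frac2n\log\Gamma_{M_n}(\rho^{\otimes n})\ge\log Z+\theta R-\theta\gamma+\min\{0,\gamma\}\ge-2e_{\rm post}(R)-\eta|\gamma| .$$
Since $|\gamma|\le R+\log d_E$, letting $\eta\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem 4

Let $V=\mathbb F_2^b$ and $M=2^m\ge2$. The *bias* of an ensemble of linear maps $V\to\mathbb F_2^m$ is the function $\beta$ given by
$$\Pr[f_{\mathbf X}(x)=0]=\frac{1+\beta(x)}M\quad(x\ne0),\qquad\beta(0)=0 .$$
We want bias zero. For any real function $\beta$ on $V$ with $\beta(0)=0$, put $p=2/M$, $\hat\beta(\xi)=\sum_x\beta(x)(-1)^{\xi\cdot x}$ and
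$$\|\beta\|_*=\max\{\|\beta\|_\infty,\ \sqrt p\,\|\beta\|_2,\ p\|\hat\beta\|_\infty\}.$$
The first lemma allows us to cancel a small bias exactly. Its iterated truncation is modelled on [19].

**Lemma 5.** *Every $\beta$ with $\|\beta\|_*\le1/6$ is the bias of an ensemble of linear maps.*

*Proof.* Let $G$ be a uniform $(m-1)\times b$ matrix and $v\in V$ an independent uniform vector. For $x\neq0$, the variables $\zeta_x=1[Gx=0](-1)^{v\cdot x}$ are orthogonal with variance $p$. For a function $g(G,v)$, put $\mathcal Tg(x)=\mathrm E[g\zeta_x]/p$ for $x\ne0$, and $\mathcal Tg(0)=0$.

First suppose $\|\beta\|_*\le1$. The function $h=\sum_{x\ne0}\beta(x)\zeta_x$ satisfies $\mathcal Th=\beta$. Let $g_0$ be $h$ clipped to $[-3/2,3/2]$, so that $|h-g_0|\le h^2/6$. We claim that $\beta'=\mathcal T(h-g_0)$ has $\|\beta'\|_*\le1/2$.

The events $Gx=0$ are pairwise independent. Thus
$$|\beta'(x)|\le\tfrac16\mathrm E[h^2\mid Gx=0]\le\tfrac16\big(\beta(x)^2+p\|\beta\|_2^2\big)\le\tfrac13 .$$

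Next, $h$ and $g_0$ depend on $v$ only modulo the row space of $G$. Summing characters over $\ker G$ gives
$$p\hat\beta'(\xi)=\mathrm E_G(h-g_0)(G,\xi)-\mathrm E(h-g_0).$$
The variable $h(G,\xi)$ has mean $p\hat\beta(\xi)$ and variance at most $p\|\beta\|_2^2$. Also $\mathrm Eh^2\le1$. Hence $p|\hat\beta'(\xi)|\le(2+1)/6$.

Finally, $\mathrm Eh^4$ is the sum of $p^{\operatorname{rank}(x_1,\dots,x_4)}\prod_i\beta(x_i)$ over nonzero quadruples with sum zero. The rank is 3 unless the vectors are equal in pairs, and those exceptional terms are nonnegative. Therefore
$$\mathrm Eh^4\le p\|\beta\|_4^4+3p^2\|\beta\|_2^4+p^3|V|^{-1}\|\hat\beta\|_4^4\le5 .$$
Bessel's inequality gives $p\|\beta'\|_2^2\le5/36$, which proves the claim.

Iterating and rescaling, we obtain for any $\beta$ a function $g$ with $\mathcal Tg=\beta$ and $|g|\le3\|\beta\|_*$. If $\|\beta\|_*\le1/6$, replace $g$ by $g-\mathrm E[g|G]$. This preserves $\mathcal Tg$ and leaves $|g|\le1$. Draw $(G,v)$ with density $1+g$, and use the map $a\mapsto(Ga,v\cdot a)$. It annihilates $x\ne0$ with probability
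$$\tfrac12\mathrm E\big[(1+g)(1[Gx=0]+\zeta_x)\big]=\frac{1+\beta(x)}M .\qquad∎$$

**Lemma 6.** *Let $1\le r<n$ and $M=Q^r$. There is an $r\times n$ matrix $L$ over the subfield $\mathbb F_q$ such that the ensemble*
$$f_0(a)=L(\lambda_1a_1,\dots,\lambda_na_n)^{\mathsf T},$$
*with independent uniform $\lambda_i\in\mathbb F_Q\setminus\{0\}$, has bias satisfying $\|\beta\|_*\le2^{3n+7}$.*

*Proof.* For a set $I$ of columns, put $u(I)=|I|-\operatorname{rk}I$ and $v(I)=r-\operatorname{rk}I$. Choose $L$ uniformly. The space $\mathbb F_q^{I}$ has at most $4q^{j(|I|-j)}$ subspaces of dimension $|I|-j$. A union bound over possible kernels gives
$$\Pr[\operatorname{rk}I\le j]\le4q^{-(|I|-j)(r-j)} .$$
Hence, with probability greater than $1/2$, all $I$ satisfy $q^{u(I)v(I)}\le2^{n+3}$. Also, $L$ has rank $r$ with probability at least $1/2$. Fix $L$ with both properties, and put $K=2^{2n+6}$. Then
$$v(I)\ge1\ \Rightarrow\ Q^{u(I)}\le K,\qquad u(I)\ge1\ \Rightarrow\ Q^{v(I)}\le K.\tag{6}$$
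Ranks do not change when we pass to $\mathbb F_Q$.

Let $A_J$ count the vectors of $\ker L\subset\mathbb F_Q^n$ with support exactly $J\ne\emptyset$, and put $\mu_J=(Q-1)^{|J|}/M$. A vector $x$ with support $J$ has $1+\beta(x)=A_J/\mu_J$. If $A_J>0$, then $u(J)\ge1$, and
$$A_J/\mu_J\le Q^{u(J)+r}(Q-1)^{-|J|}\le Q^{v(J)}(4/3)^n .$$
So $\|\beta\|_\infty\le K(4/3)^n$ by (6).

For the Fourier transform, use the characters $(-1)^{\operatorname{tr}T(\xi\cdot x)}$. We have $\hat\beta(0)/M=-1+1/M$, and for $\xi\ne0$,
$$\hat\beta(\xi)/M=Q^{n-r}\Pr[\xi\in(\ker f_0)^\perp]-1+1/M .$$
Let $J$ be the support of $\xi$. The probability vanishes unless $v(J^c)\ge1$, and it is at most $Q^{v(J^c)}(Q-1)^{-|J|}$. The first term is therefore at most $Q^{u(J^c)}(4/3)^n\le K(4/3)^n$. Hence $p\|\hat\beta\|_\infty\le2K(4/3)^n$.

Inclusion–exclusion gives
$$A_J-\mu_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\big(Q^{u(I)}-Q^{|I|-r}\big).$$
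Each bracket is zero if $v(I)=0$, and it lies in $[0,K]$ otherwise. Thus
$$p\|\beta\|_2^2\le2\|\beta\|_\infty\sum_J|A_J-\mu_J|\le2K(4/3)^n\cdot3^nK=2\cdot4^nK^2 .$$
All three terms of $\|\beta\|_*$ are at most $2^{3n+7}$. ∎

**Entropies of the source.** The map $z\mapsto z^{q+1}$ is $(q+1)$-to-one from $\mathbb F_Q\setminus\{0\}$ onto $\mathbb F_q\setminus\{0\}$. Hence $|S|=q(q+1)/2$. The states are pure and $\rho^E=I/|S|$, so $H(A|E)=\log(Q/|S|)<\log2$.

The quadratic form $B$ has the nondegenerate polar form $\operatorname{tr}T(z\,z'^{\,q})$. So every Fourier coefficient of $(-1)^B$ has modulus $q$. Let $\{e_a\}$ be the Fourier basis of $\mathbb C^{\mathbb F_Q}$, and let $U$ be multiplication by $(-1)^B$. The bases $\{e_a\}$ and $\{Ue_a\}$ have all overlaps of modulus $1/q$.

To bound $H_{\rm m}$, it suffices to consider rank-one POVM elements. Such an element is proportional to $|\varphi\rangle\langle\varphi|$ for a unit vector $\varphi$ supported on $S$. The posterior of $A$ is then $|\langle e_a|\varphi\rangle|^2$. Since $U\varphi=-\varphi$, both bases give this same distribution. The Maassen–Uffink inequality [24] says that the two entropies sum to at least $2\log q$. Hence $H_{\rm m}(A|E)\ge\log q=\nu\log2$.

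**The attack on $f_0$.** Take $r=\lceil nR/\log Q\rceil$, which is less than $n$ for large $n$. The polar form vanishes on $\lambda_i\mathbb F_q$, so $B$ is $\mathbb F_2$-affine on each coset of this subspace.

On letter $i$, Eve first measures the coset. This restricts her state to a set $z_0+\lambda_iW$, where $W\subset\mathbb F_q$ is an additive subgroup of index at most 2. A Fourier measurement on this set reveals the functional $s\mapsto\operatorname{tr}(s\,T(\lambda_ia_i))$ on $W$. At most two candidates for $T(\lambda_ia_i)$ remain.

Because $L$ has entries in $\mathbb F_q$, applying $T$ entrywise gives $T(f_0(a))=L\,(T(\lambda_ia_i))_i$. Given $T(f_0(a))$, the key has at most $q^r=\sqrt{M_n}$ possible values. So Eve's outcome $Y$ satisfies
$$H(f_0(A^n)|Y)\le n\log2+\tfrac12\log M_n.\tag{7}$$

**Removing the bias.** Identify $\mathbb F_Q^n$ with $\mathbb F_2^b$ and $\mathbb F_Q^r$ with $\mathbb F_2^m$. Put $\ell=3n+7+\lceil\log_26n\rceil$ and
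$$f_1(a)=f_0(a)+G_1G_2a,$$
where $G_1$ and $G_2$ are independent uniform binary matrices of sizes $m\times\ell$ and $\ell\times b$. Whenever $G_2x\ne0$, the value $f_1(x)$ is uniform. So $f_1$ has bias $\beta_1=2^{-\ell}\beta$, and $\|\beta_1\|_*\le1/(6n)$ by Lemma 6. Passing from $f_0$ to $f_1$ increases the left-hand side of (7) by at most $\ell\log2$.

Lemma 5 gives an ensemble $f_2$ with bias $-n\beta_1$. Use $f_1$ with probability $n/(n+1)$ and $f_2$ otherwise. This mixture has bias zero, so every collision probability is exactly $1/M_n$. Moreover,
$$\mathrm E_{\mathbf X}H_{\rm m}(f_{\mathbf X}(A^n)|E^n)\le\tfrac12\log M_n+(n+\ell)\log2+\frac{\log M_n}{n+1}.$$
Dividing by $n$ and letting $n\to\infty$ proves the theorem. ∎
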